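\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Invariant Generation for Robustly Safe Polynomial Differential Games by Two Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a safety differential game, the ego player tries to keep the state in a safe set forever against an opponent. The search for an invariant set that proves this possible is usually posed as a bilinear program. We show that two semidefinite programs, solved one after the other, suffice for all states that remain safe under a little additive noise and a slightly tighter constraint. We assume polynomial dynamics, compact action sets, and a compact safe set given by a polynomial inequality. No convexity, controllability or Isaacs condition is needed. Given a margin $\eta>0$, the first program bounds from outside the states that are safe with that margin. The second turns this bound into a semialgebraic set containing those states, and a sampled controller that keeps the set invariant. Every output is correct, and an output exists at all sufficiently high orders. For a fixed game, if $\eta$ is drawn uniformly from $[\eta_0/2,\eta_0]$, degrees polynomial in $1/\eta_0$ suffice with high probability. We also give a robustly safe scalar system that no sound, state-independent convex condition on polynomial certificates and their Lie derivatives can verify.
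\end{abstract}
\begin{IEEEkeywords}
Differential Games; Invariant Sets; Semidefinite Programming; Barrier Certificates
\end{IEEEkeywords}

\section{Introduction}
A controller for a safety-critical system has to respect a state constraint for an unlimited time, whatever the disturbance does. This is a differential game of kind in the sense of Isaacs. A proof that the controller wins normally consists of a set of states and a rule for keeping the system inside it. The task is to find such a set and to make it as large as possible.

Xue, Wang, Zhan, Fr\"anzle and Feng \cite{source} described the lower and upper winning sets $\R^\pm$ of this game as zero sets of solutions to discounted Hamilton-Jacobi equations. Two things separate this description from the generation of invariants. First, $\R^\pm$ promise only approximate safety on each finite horizon. Their relation to the sets $\R^{*\pm}$ of exact, perpetual safety is left open in \cite{source}, and without convexity a zero level set need not identify the winner even on a finite horizon \cite{hirsch}. Second, the Hamiltonians are not convex, so the passage from the equation to a semidefinite program (SDP) that is available without a control input \cite{xue2019} does not carry over.

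Convex methods are known for several parts of the problem. Without disturbances, Korda, Henrion and Jones \cite{khj} approximate the maximal controlled invariant set in volume by SDPs. Their approximations are outer ones and need not be invariant. Oustry, Tacchi and Henrion \cite{oth} obtain inner approximations for systems without inputs, which converge under a condition on the average exit time. Convex barrier conditions \cite{pjp,kong,sogokon} are sound, but the converse theorem of \cite{pr} needs an assumption that excludes recurrent trajectories. Converse theorems for general robustly safe systems \cite{ratschan} give a condition on the zero set of the unknown barrier. That condition leads to bilinear programs, which are treated by local iteration or branch and bound \cite{wang}, and a control input adds a further bilinearity. For discrete-time reach-avoid problems without disturbances, Wu et al.\ \cite{wu} remove the dependence on the control by making it random. Methods that subdivide the state space and iterate to a fixed point are complete for robust invariance \cite{liliu}. We know of no earlier method that uses a bounded number of convex programs and finds a polynomial invariance certificate for every robustly safe state, even when only a disturbance is present.

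This paper gives such a method for both the lower and the upper game. The dynamics and the constraint are polynomial, and the safe set and the action sets are compact. Let $\R_\eta^\pm$ be the winning set when the opponent also has additive noise of size $\eta$ and the constraint is tightened by $\eta$. The first SDP is solved on behalf of the opponent and locates $\R_\eta^\pm$. The second is solved on behalf of the ego player and certifies that it can always return to the located set. We prove the following.
\begin{enumerate}
\item Any solution of the second program gives a set $S$ with $\R^\pm_\eta\subseteq S\subseteq\R^{*\pm}$ and an explicit controller (Theorem \ref{sound}).
\item For every $\eta\in(0,1]$ the second program is feasible at all sufficiently high orders. For a fixed game, degrees polynomial in $1/\eta$ suffice outside a set of margins of small measure (Theorem \ref{complete}). At $\eta=0$ the first program gives outer approximations that converge to $\R^\pm$ in the Hausdorff metric (Theorem \ref{outer}).
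\item A single sound convex condition that does not depend on the state cannot do the same, whatever the number and the degree of the polynomials in the certificate (Theorem \ref{one}).
\end{enumerate}

Several ingredients have precedents. Random actions as a means of convexification appear in \cite{wu}, and linearly coupled families of certificates in the Lyapunov-Metzler inequalities \cite{gc}. Sums of exponentials replace maxima in Schewe's linear programs for finite games \cite{schewe}, and maxima of quadratics are the basis of max-plus methods \cite{fm}. We use extremal aiming \cite{ks}, Cardaliaguet's description of winning sets by normals \cite{card}, and a packing argument of the kind used by Fr\"anzle \cite{franzle}. The main new steps are the two-round construction and a degree bound for certificates whose values range over exponentially many scales. General effective versions of Putinar's theorem \cite{bm} would give exponential degrees for these.

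Section \ref{form} defines the game and the finite sets of moves used by the programs. Section \ref{sdp} states the programs and proves soundness and completeness. Section \ref{ex} contains the example that defeats one-round conditions, and Section \ref{con} concludes.

\section{Differential Game Formulation}\label{form}
We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, and $\Omega=[-1,1]^n$. The distance to the empty set is $+\infty$. An $r$-net of a bounded subset of $\mathbb R^j$ is a maximal $r$-separated subset of it, and has $O(r^{-j})$ points.

The dynamics are
\begin{equation}\label{sys}
\dot x=f(x,u,d),\qquad u\in U\subset\mathbb R^m,\quad d\in D\subset\mathbb R^l,
\end{equation}
where the ego player chooses $u$ and the opponent chooses $d$. Throughout, $f$ is polynomial, $U$ and $D$ are nonempty and compact, and the safe set $\X=\{h\le0\}$ is compact, with $h$ a polynomial. We scale the state so that $\X\subseteq[-\frac12,\frac12]^n$. Outside $\Omega$ we redefine $f$ and $h$ by composing them with the nearest-point projection onto $\Omega$. They are then bounded and Lipschitz in $x$, and $h$ has a positive lower bound outside $[-\frac34,\frac34]^n$. Let $L\ge1$ bound $|f|+1$ and the Lipschitz constants of $f$ and $h$, for actions in $U+[-1,1]^m$ and $D+[-1,1]^l$.

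The letter $C$ denotes positive constants that depend only on the game, and $c$ denotes exponents that depend only on $n,m,l$. Both may change from line to line. A quantity is \emph{polynomial in $q$} if it is at most $Cq^c$.

Controls are measurable functions of time. A \emph{non-anticipative strategy} for one player maps the other player's controls to its own, in such a way that controls agreeing a.e.\ on $[0,t]$ have images agreeing a.e.\ on $[0,t]$. We write $\alpha$ for strategies of the ego player and $\beta$ for those of the opponent.

\begin{definition}[\cite{source}]\label{sets}
With $x(\cdot)$ the resulting trajectory from $x_0$, put
\begin{align*}
\R^-&=\{x_0:\forall\epsilon>0\ \forall T\ \exists\alpha\ \forall d(\cdot):\ h(x(t))\le\epsilon\text{ on }[0,T]\},\\
\R^+&=\{x_0:\forall\epsilon>0\ \forall T\ \forall\beta\ \exists u(\cdot):\ h(x(t))\le\epsilon\text{ on }[0,T]\},\\
\R^{*-}&=\{x_0:\exists\alpha\ \forall d(\cdot):\ x(t)\in\X\text{ for all }t\ge0\},\\
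\R^{*+}&=\{x_0:\forall\beta\ \exists u(\cdot):\ x(t)\in\X\text{ for all }t\ge0\}.
\end{align*}
\end{definition}

The lower and upper Hamiltonians are
\[
H^-(x,p)=\max_{d\in D}\min_{u\in U}p\cdot f(x,u,d),\qquad H^+(x,p)=\min_{u\in U}\max_{d\in D}p\cdot f(x,u,d).
\]
We fix one of the two signs and drop it from the notation. Clearly $\R^*\subseteq\R\subseteq\X$.

\begin{definition}
For $\eta\in[0,1]$, the \emph{game with margin $\eta$} has dynamics $\dot x=f(x,u,d)+b$, where the opponent also chooses $b\in\eta\B$, and has $h+\eta$ in place of $h$. Its set $\R$ is denoted by $\R_\eta$. The states in $\R^\circ=\bigcup_{\eta>0}\R_\eta$ are called \emph{robustly safe}.
\end{definition}

We next give each player finitely many moves. Fix an integer $q\ge2$ and put $\rho=1/q$. Choose $\rho$-nets $U_q,D_q,\Omega_q,P_q$ of $U$, $D$, $\Omega$ and the unit sphere. Number the pairs in $\Omega_q\times P_q$ as $(y_a,p_a)$, $a=1,\dots,N$. For each $a$, consider the payoff $p_a\cdot f(y_a,u,d)$ on $U_q\times D_q$, which the ego player minimizes, and define tables $\alpha_a:D_q\to U_q$ and $\beta_a:U_q\to D_q$ as follows.
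\begin{itemize}
\item In the lower game, $\alpha_a$ is a best response and $\beta_a$ is a constant max-min action.
\item In the upper game, $\alpha_a$ is a constant min-max action and $\beta_a$ is a best response.
\end{itemize}
To \emph{play move $a$}, a player rounds the other player's current action to the net by a fixed Borel map and applies its table. The opponent also sets $b=\eta p_a$. The possible velocities are covered by the finite families of polynomial fields
\begin{align*}
\mathcal A_a&=\{F(x,\omega)=f(x,\alpha_a(d),d+\rho\omega):\ d\in D_q\},\\
\mathcal B_a&=\{G(x,\omega)=f(x,u+\rho\omega,\beta_a(u))+\eta p_a:\ u\in U_q\},
\end{align*}
where $\omega$ ranges over $[-1,1]^l$ or $[-1,1]^m$. Here $\mathcal A_a$ refers to the ego player in \eqref{sys}, and $\mathcal B_a$ to the opponent in the game with margin $\eta$.

The max-min, respectively min-max, value of the finite game is within $C\rho$ of $H(y_a,p_a)$. Hence for every $y\in\Omega$ and every unit vector $p$ there is a move $a$, which we call \emph{adapted to $(y,p)$}, with
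\begin{equation}\label{adapt}
p\cdot F(y,\omega)\le H(y,p)+C\rho,\qquad p\cdot G(y,\omega)\ge H(y,p)+\eta-C\rho
\end{equation}
for all $F\in\mathcal A_a$, $G\in\mathcal B_a$ and $\omega$.

A \emph{sampled rule} selects a move from the current state at the times $0,\tau,2\tau,\dots$ and plays it until the next of these times. Such a rule can be used on either side of Definition \ref{sets}. For the player who uses strategies, it defines a non-anticipative strategy. The other player has constant tables. Against any given non-anticipative strategy, its control is therefore defined one sampling interval after another.

\begin{remark}
The net $\Omega_q$ serves only to select polynomially many tables. If $H^-=H^+$, constant tables indexed by $U_q\times D_q\times P_q$ satisfy \eqref{adapt} and can be used instead.
\end{remark}

\begin{definition}
Let $\sigma\in\mathbb R$. A compact set $K\subseteq\Omega$ is a \emph{$\sigma$-domain} if $h\le-\sigma$ on $K$, and
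\[
H\big(y,(x-y)/|x-y|\big)\le-\sigma
\]
whenever $x\in\mathbb R^n\setminus K$ and $y$ is a point of $K$ nearest to $x$.
\end{definition}

These are the discriminating and leadership domains of \cite{card}, with a margin. We include the short proofs of the standard facts that we need.

\begin{lemma}\label{dom}
There is a largest $\sigma$-domain $\K_\sigma$. It decreases with $\sigma$, and $\bigcap_{\sigma<\eta}\K_\sigma=\K_\eta$. For $\eta\in[0,1]$ we have $\K_\eta\subseteq\R_\eta$.
\end{lemma}
\begin{IEEEproof}
Finite unions of $\sigma$-domains are $\sigma$-domains. Suppose that $\sigma_i$-domains $K_i$ converge to $K$ in the Hausdorff metric and that $\sigma_i\to\sigma$. Let $y\in K$ be nearest to $x\notin K$. After replacing $x$ by $(x+y)/2$, the point $y$ is the unique nearest point, so the points of $K_i$ nearest to $x$ converge to $y$. By continuity of $H$ and $h$, the set $K$ is a $\sigma$-domain. Applying this to the closure of the union of all $\sigma$-domains, and to decreasing intersections, proves the first two sentences.

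For the last claim, use moves of resolution $q$ and sampling period $\tau$. Let $x_j=x(j\tau)$, let $y$ be a point of $\K_\eta$ nearest to $x_j$, and put $r_j=|x_j-y|$. The ego player plays a move adapted to $(y,(x_j-y)/r_j)$, or any move if $r_j=0$. In the game with margin $\eta$, \eqref{adapt} gives $(x_j-y)\cdot\dot x\le Cr_j(\rho+r_j+\tau)$ during the step. Thus
\[
r_{j+1}^2\le(1+C\tau)r_j^2+C\tau(\rho^2+\tau).
\]
If $r_0=0$, the distance to $\K_\eta$ on $[0,T]$ tends to zero with $\rho$ and $\tau$, uniformly over the opponent's play.
\end{IEEEproof}

We write $\delta_\sigma(x)=\min\{1,\dist(x,\K_\sigma)\}$. By Lemma \ref{dom} and compactness, $\delta_\sigma\uparrow\delta_\eta$ as $\sigma\uparrow\eta$.

\section{Characterization of the Robustly Safe States Using Two SDPs}\label{sdp}
For polynomials $P,g$ in variables $\xi_1,\dots,\xi_{n'}$, we write ``$P\succeq_k0$ on $\{g\ge0\}$'' if
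\[
P=\lambda_0+\lambda g+\sum_i\lambda_i(1-\xi_i^2),
\]
where $\lambda_0,\lambda,\lambda_i$ are sums of squares and every term has degree at most $k$. If no set is named, then $g=1$. This implies $P\ge0$ on the part of the cube $[-1,1]^{n'}$ where $g\ge0$. For fixed $g$, it is a semidefinite constraint on the coefficients of $P$.

For a tuple $v=(v_1,\dots,v_N)$ of functions of $x$, put
\[
\bar v=\frac1N\sum_a v_a,\qquad \mathcal L_a^Fv=\nabla v_a\cdot F+\bar v-2v_a .
\]
The inequality $\mathcal L_a^Fv\ge0$ reads $v_a\le\nabla v_a\cdot F+(\bar v-v_a)$. It is a discounted Hamilton-Jacobi inequality of the type studied in \cite{source}, for a player who redraws its move at random at unit rate. It is linear in $v$.

\medskip\noindent\textbf{Program I.} Given $\eta$, $q$ and $k_1$, maximize $\int_\Omega w\,dx$ over polynomials $w,v_1,\dots,v_N$ of degree at most $k_1$, subject to
\begin{align}
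&\mathcal L_a^Gv\succeq_{k_1}0\ \text{ on }\{h+\eta\le0\}\qquad(1\le a\le N,\ G\in\mathcal B_a),\label{Ia}\\
&\bar v-w\succeq_{k_1}0,\qquad 1-w\succeq_{k_1}0,\qquad 1+|\omega|^2-2\omega\cdot\nabla w\succeq_{k_1}0.\label{Ib}
\end{align}
In the last constraint $\omega$ has $n$ components, and taking $|\omega|=1$ shows that $|\nabla w|\le1$ on $\Omega$. The program is feasible, with $w=v_a=0$, and its value is finite. We call a feasible $w$ \emph{near-optimal} if its objective is within $\rho$ of the supremum.

\medskip\noindent\textbf{Program II.} Given $w$ from Program I and $k_2$, find polynomials $s_1,\dots,s_N$ of degree at most $k_2$ with
\begin{align}
\mathcal L_a^Fs&\succeq_{k_2}0\ \text{ on }\{w\ge\rho\}\qquad(1\le a\le N,\ F\in\mathcal A_a),\label{IIa}\\
\bar s-2&\succeq_{k_2}0\ \text{ on }\{w\le\rho\},\label{IIb}\\
-s_a&\succeq_{k_2}0\ \text{ on }\{h\ge0\}\qquad(1\le a\le N).\label{IIc}
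\end{align}
The \emph{output} is the set $S=\{x\in\Omega:\max_as_a(x)\ge1\}$.

\subsection{Soundness}
\begin{proposition}\label{soundI}
If $w$ is feasible in Program I, then $w\le0$ on $\R_\eta$ and $w\le\delta_\eta$ on $\Omega$.
\end{proposition}
\begin{IEEEproof}
Suppose that $h(x_0)+\eta\le0$ and $m_0=\max_av_a(x_0)>0$. By \eqref{Ia} and compactness, there is $\epsilon>0$ such that $Z=\{h+\eta\le\epsilon\}$ lies in $\Omega$ and all $\mathcal L_a^Gv\ge-m_0/4$ on $Z$. Let the opponent play, at each sampling time, a move $a$ that maximizes $v_a$. If this maximum is at least $m_0$, then $2v_a-\bar v\ge m_0$ at that time. For small $\tau$, it follows that $\frac{d}{dt}v_a\ge m_0/2$ during the step, as long as the state is in $Z$.

Thus $\max_av_a$ gains at least $m_0\tau/2$ in each step spent in $Z$. It is bounded on $\Omega$, so the state leaves $Z$ within a fixed time, and $x_0\notin\R_\eta$. Hence $w\le\bar v\le0$ on $\R_\eta\supseteq\K_\eta$. The second claim follows because $w\le1$ and $|\nabla w|\le1$.
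\end{IEEEproof}

\begin{theorem}\label{sound}
Let $w$ be feasible in Program I and let $s$ solve Program II, for any $q,k_1,k_2$. Then
\[
\R_\eta\subseteq S\subseteq\R^*\cap\R^\circ .
\]
For all sufficiently small $\tau$, the sampled rule that plays a move maximizing $s_a(x)$ keeps every trajectory of \eqref{sys} that starts in $S$ inside $S$ forever.
\end{theorem}
\begin{IEEEproof}
On $\R_\eta$ we have $w\le0$, so $\bar s\ge2$ by \eqref{IIb}. This gives the first inclusion. By \eqref{IIc}, $S$ is a compact subset of $\{h<0\}$.

Take $\tau$ so small that a step starting in $S$ stays in $\Omega$ and changes each $s_a$ by at most $1/6$. Consider such a step, with selected move $a$. If $s_a\ge3/2$ at its start, then $s_a\ge1$ throughout. Otherwise $\bar s\le s_a<3/2$ at the start. Then $\bar s<2$ throughout, and \eqref{IIb} forces $w>\rho$. Since $2s_a-\bar s\ge1$ at the start, \eqref{IIa} gives
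\[
\tfrac{d}{dt}s_a\ge2s_a-\bar s\ge1/2 .
\]
In both cases the state stays in $S$, so $S\subseteq\R^*$. The same argument works under sufficiently small additive noise. As $\max_Sh<0$ when $S$ is nonempty, we get $S\subseteq\R_{\eta'}$ for some $\eta'>0$.
\end{IEEEproof}

\subsection{From Quadratic Patches to Sums of Squares}
Our solutions will be Taylor truncations of sums of exponentials. Write $E_\nu(t)=\sum_{j\le\nu}t^j/j!$. The next lemma requires positivity only relative to the local size of the sum. Its proof combines a reduction to the cube as in \cite{bm}, truncation of a square root as in \cite{br}, and a Chebyshev certificate for the remainder as in \cite{gkv}.

\begin{lemma}\label{psatz}
For each $n'$ there is an exponent $c$ such that the following holds for all $\Lambda\ge2$. Let $1\le M\le\Lambda$. Let $g$ and $P_i,\varphi_i$ $(1\le i\le M)$ be polynomials whose degrees and supremum norms on $Q=[-1,1]^{n'}$ are at most $\Lambda$. Suppose that
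\[
\sum_iP_ie^{\varphi_i}\ge\Lambda^{-1}\sum_ie^{\varphi_i}\quad\text{on }Q\cap\{g\ge-1/\Lambda\}.
\]
Then for every integer $\nu\ge\Lambda^c$ and all $\nu_i\in\{\nu-1,\nu\}$,
\[
\sum_iP_iE_{\nu_i}(\varphi_i)\succeq_{6\Lambda\nu}0\ \text{ on }\{g\ge0\}.
\]
\end{lemma}
\begin{IEEEproof}
In this proof exponents depend only on $n'$. Put $\Sigma=\sum_ie^{\varphi_i}$, so that $e^{-\Lambda}\le\Sigma\le\Lambda e^\Lambda$ on $Q$, and define
\[
\chi=-40\Lambda^2\Big(g+\frac1{2\Lambda}\Big),\qquad\theta=\frac{e^{-\Lambda}}{4\Lambda},\qquad
\Phi=\sum_iP_ie^{\varphi_i}-ge^\chi-\theta .
\]

\textbf{1.} We claim that
\begin{equation}\label{rel}
\Phi\ge(\Sigma+e^\chi)/(4\Lambda)\quad\text{on }Q.
\end{equation}
Note that $\theta\le\Sigma/(4\Lambda)$. If $g\le-1/\Lambda$, then $\chi\ge20\Lambda$, and the difference of the two sides is at least $\frac{3}{4\Lambda}e^{20\Lambda}-2\Lambda^2e^\Lambda>0$. If $-1/\Lambda\le g\le-1/(4\Lambda)$, use the hypothesis and $-ge^\chi\ge e^\chi/(4\Lambda)$. If $g\ge-1/(4\Lambda)$, then $\chi\le-10\Lambda$, so $(|g|+1)e^\chi\le\theta$, and the hypothesis again gives \eqref{rel}.

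\textbf{2.} Substitute $\xi_j=\cos\vartheta_j$. The polynomials $P_i,\varphi_i,g,\chi$ become trigonometric polynomials of degree at most $\Lambda$, bounded by $80\Lambda^3$. On the strip $|\operatorname{Im}\vartheta_j|\le1/\Lambda$ they are bounded by $80e^{n'}\Lambda^3$. By Cauchy's estimate there is $t_0=\Lambda^{-c_1}$ such that, on the strip $|\operatorname{Im}\vartheta_j|\le t_0$, each differs from its value at $\operatorname{Re}\vartheta$ by at most $1/(100\Lambda^2)$. On this strip,
\[
|\Phi(\vartheta)-\Phi(\operatorname{Re}\vartheta)|\le\frac{(\Sigma+e^\chi)(\operatorname{Re}\vartheta)}{8\Lambda},
\]
so $\operatorname{Re}\Phi>0$ by \eqref{rel}. The principal root $\sqrt\Phi$ is therefore holomorphic there. It is even and periodic in each variable, and bounded by $\exp(\Lambda^{c_2})$. Shifting contours shows that its coefficient at the Chebyshev polynomial $\mathsf T_{\mathbf j}=\prod_i\mathsf T_{j_i}(\xi_i)$ has modulus at most $2^{n'}\exp(\Lambda^{c_2}-t_0\sum_ij_i)$.

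\textbf{3.} Let $\|\cdot\|_1$ be the sum of the moduli of the Chebyshev coefficients. This norm is submultiplicative, and the norms of $P_i,\varphi_i,g,\chi$ are bounded by a power of $\Lambda$. Also $\|e^\varphi-E_\nu(\varphi)\|_1\le\exp(e\|\varphi\|_1-\nu)$. Let $R$ be the Chebyshev series of $\sqrt\Phi$ truncated at degree $\nu$, and put
\[
W=\sum_iP_iE_{\nu_i}(\varphi_i)-gE_\nu(\chi/2)^2-R^2-\theta .
\]
Without the truncations this expression would vanish. Hence $\|W\|_1\le\exp(\Lambda^{c_3}-t_0\nu/2)$, which is at most $\theta$ for $\nu\ge\Lambda^c$. It follows that $\theta+W$ is a nonnegative combination of $1$ and of polynomials $1\pm\mathsf T_{\mathbf j}$ of degree at most $3\Lambda\nu$. The identities
\begin{gather*}
1\pm A=\tfrac12(1\pm A)^2+\tfrac12(1-A^2),\qquad 1-A^2B^2=(1-A^2)+A^2(1-B^2),\\
1-\mathsf T_j(t)^2=(1-t^2)\big(\mathsf T_j'(t)/j\big)^2\quad(j\ge1)
\end{gather*}
give $\theta+W\succeq_{6\Lambda\nu}0$. Adding $R^2+gE_\nu(\chi/2)^2$ finishes the proof.
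\end{IEEEproof}

In the next definition, $\mathcal F_a$ stands for $\mathcal A_a$ or $\mathcal B_a$, according to the player.

\begin{definition}
A \emph{patch family} on $Y\subseteq\Omega$ with slack $\varepsilon>0$ consists of quadratic polynomials $\psi_1,\dots,\psi_M$, with coefficients bounded by $C$, and moves $a_1,\dots,a_M$, with the following property. Put $\Psi=\max\{0,\psi_1,\dots,\psi_M\}$. If $x\in Y$ and $\psi_i(x)>\Psi(x)-\varepsilon$, then
\[
\nabla\psi_i(x)\cdot F(x,\omega)\ge\varepsilon\quad\text{for all }F\in\mathcal F_{a_i}\text{ and all }\omega .
\]
The family is of \emph{polynomial size} if $M$ and $1/\varepsilon$ are polynomial in $q$.
\end{definition}

This is a nonconvex condition, because it constrains a patch only where the patch is almost maximal. Exponentiation turns it into the linear inequality of our programs.

\begin{lemma}\label{lift}
Given a patch family of polynomial size on $Y$, put
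\[
\tilde v_a=\sum_{i:\,a_i=a}e^{\mu\psi_i}-1,\qquad\Sigma=1+\sum_ie^{\mu\psi_i},
\]
and let $\tilde m$ be the mean of the $\tilde v_a$. For some $\mu$ polynomial in $q$, each of the following functions is at least $\Sigma/(3N)$ on the stated part of $\Omega$:
\begin{enumerate}
\item $\mathcal L_a^F\tilde v$ on $Y$, for all $a$, $F\in\mathcal F_a$ and $\omega$;
\item $\tilde m+2$ everywhere, and $\tilde m-q$ where $\Psi\ge\varepsilon$;
\item $-\tilde v_a$ where all $\psi_i\le-\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $\tilde m=(\Sigma-1)/N-1$ and
\[
\mathcal L_a^F\tilde v=\sum_{i:\,a_i=a}(\mu\nabla\psi_i\cdot F-2)e^{\mu\psi_i}+\frac{\Sigma-1}{N}+1 .
\]
The last two terms add up to at least $\Sigma/N$. On $Y$, the summands with $\psi_i>\Psi-\varepsilon$ are nonnegative if $\mu\varepsilon\ge2$. Since $e^{\mu\Psi}\le\Sigma$, the other summands have total modulus at most $M(C\mu+2)e^{-\mu\varepsilon}\Sigma$. As $M$, $N$ and $1/\varepsilon$ are polynomial in $q$, we can choose $\mu$ polynomial in $q$ with
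\[
\mu\varepsilon\ge2,\qquad e^{\mu\varepsilon}\ge2N\big(M(C\mu+2)+q+2\big).
\]
This gives 1). For 2), use $\tilde m\ge\Sigma/N-2$, together with $\Sigma\ge2N(q+2)$ where $\Psi\ge\varepsilon$. In 3) we have $\Sigma\le3/2$ and $-\tilde v_a\ge1/2$.
\end{IEEEproof}

\begin{remark}\label{use}
We combine the two lemmas as follows. Replace each $e^{\mu\psi_i}$ in $\tilde v$ by $E_\nu(\mu\psi_i)$. Since $E_\nu'=E_{\nu-1}$, every constraint polynomial of Programs I and II then has the form treated in Lemma \ref{psatz}. In constraints that involve $\tilde v$, we list each of the exponents $0,\mu\psi_1,\dots,\mu\psi_M$ twice, so that their exponentials add up to $2\Sigma$. In the other constraints we use the single exponent $0$. One $\Lambda$ and one $\nu$ serve for all constraints of a program.
\end{remark}

\subsection{The First Program}
Let $q\ge C$. Choose an integer $T\le C\rho^{-n}$ larger than the size of any $\rho$-separated subset of $\Omega$, and put
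\[
\kappa=\frac{\rho^2}{4T},\qquad\tau=\frac1{\lceil4L^2/\kappa\rceil},\qquad J=T/\tau .
\]
For $y\in\Omega$, let $V_a(y)$ be the set of all velocities $G(x,\omega)$ with $G\in\mathcal B_a$, $x\in\Omega$ and $|x-y|\le\rho$. Define decreasing compact sets by
\begin{align*}
K_0&=\{y\in\Omega:h(y)\le-\eta+2L\rho\},\\
K_{j+1}&=\{y\in K_j:\ (y+\tau V_a(y))\cap K_j\ne\emptyset\text{ for every }a\}.
\end{align*}
These sets occur only in the proof. We first show that the horizon $T$ is as good as an infinite one, up to a small loss of margin.

\begin{lemma}\label{horizon}
$K_J\subseteq\K_{\eta-C_0\rho}$, where $C_0$ depends only on the game.
\end{lemma}
\begin{IEEEproof}
Assume $K_J\ne\emptyset$. There is $t\in\{0,\dots,T-1\}$ with $K_{t/\tau}\subseteq K_{(t+1)/\tau}+\rho\B$. Otherwise, choosing a violating point for each $t$ would give $T$ points at mutual distances greater than $\rho$. Put $j_0=t/\tau$, $j_1=(t+1)/\tau$, and
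\[
r_j=\rho+2\rho\tau(j-j_0)\in[\rho,3\rho],\qquad K=\bigcup_{j_0\le j\le j_1}(K_j+r_j\B).
\]
Then $K_J\subseteq K$ and $h\le-\eta+5L\rho$ on $K$. In particular $K\subseteq\Omega$.

Let $y\in K$ be nearest to some $x\notin K$, and put $p=(x-y)/|x-y|$. The point $y$ lies in a ball $y'+r_j\B\subseteq K$ with $y'\in K_j$, and so $y=y'+r_jp$. We have $j>j_0$, because $K_{j_0}+\rho\B\subseteq K_{j_1}+2\rho\B$ lies in the interior of $K$. Let $a$ be adapted to $(y',p)$, and choose $\zeta\in V_a(y')$ with $y'+\tau\zeta\in K_{j-1}$. Since $y$ is not interior to $K$,
\[
|r_jp-\tau\zeta|\ge r_{j-1}=r_j-2\rho\tau .
\]
Squaring gives $p\cdot\zeta\le2\rho+\tau L^2/(2\rho)\le3\rho$. On the other hand, \eqref{adapt} and Lipschitz continuity give $p\cdot\zeta\ge H(y,p)+\eta-C\rho$. Hence $K$ is an $(\eta-C_0\rho)$-domain.
\end{IEEEproof}

\begin{lemma}\label{opp}
The opponent has a patch family of polynomial size on $Y=\{x\in\Omega:h\le-\eta+\rho\}$ such that $\Psi\ge\varepsilon$ on $\Omega\setminus K_J$.
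\end{lemma}
\begin{IEEEproof}
For $y\in\Omega\setminus K_J$, let $j(y)$ be the least $j$ with $y\notin K_j$, and put
\[
\psi_y(x)=\rho^2/2-\kappa\tau j(y)-|x-y|^2 .
\]
If $j(y)\ge1$, attach to $y$ a move $a$ for which $y+\tau V_a(y)$ misses $K_{j(y)-1}$. If $j(y)=0$, attach any move. Let $\varepsilon=\kappa\tau/4$. The family consists of the $\psi_y$ with $y$ in an $(\varepsilon/C)$-net of each level set of $j(\cdot)$. It has polynomial size. For $C$ large enough, $\Psi\ge\psi_y-\varepsilon$ on $\Omega$ for \emph{every} $y\in\Omega\setminus K_J$. In particular $\Psi(y)\ge\rho^2/4-\varepsilon\ge\varepsilon$ at these points.

Suppose that $x\in Y$ and that a patch $\psi_y$, with move $a$, satisfies $\psi_y(x)>\Psi(x)-\varepsilon$. Then $\psi_y(x)>-\varepsilon$, so $|x-y|<\rho$. It follows that $y\in K_0$, that is, $j(y)\ge1$. Let $\zeta=G(x,\omega)$ with $G\in\mathcal B_a$. Then $\zeta\in V_a(y)$. The point $y'=y+\tau\zeta$ lies in $\Omega$, because $q$ is large, and $j(y')\le j(y)-1$. Therefore
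\[
2\varepsilon>\psi_{y'}(x)-\psi_y(x)\ge\kappa\tau-\tau\nabla\psi_y(x)\cdot\zeta-\tau^2L^2 .
\]
As $\tau L^2\le\kappa/4$, this yields $\nabla\psi_y(x)\cdot\zeta\ge\kappa/4\ge\varepsilon$.
\end{IEEEproof}

The error of the first program is governed by
\[
\Theta_q(\eta)=\frac1q+\int_\Omega\big(\delta_\eta-\delta_{\eta-C_0/q}\big)\,dx .
\]
The function $\sigma\mapsto\int_\Omega\delta_\sigma$ is nondecreasing and left-continuous, with values in $[0,2^n]$. Consequently
\begin{equation}\label{theta}
\lim_{q\to\infty}\Theta_q(\eta)=0\ \text{ for every }\eta,\qquad\int_0^1\Theta_q(\eta)\,d\eta\le C/q .
\end{equation}

\begin{theorem}\label{outer}
There are constants $C,c$ such that, for $\eta\in[0,1]$, $q\ge C$ and $k_1\ge Cq^c$, every near-optimal $w$ satisfies
\begin{equation}\label{unif}
0\le\delta_\eta-w\le C\,\Theta_q(\eta)^{1/(n+1)}\quad\text{on }\Omega .
\end{equation}
Moreover $\K_\eta=\R_\eta$. As $q\to\infty$, the sets $\{x\in\Omega:w\le0\}$ converge to $\R_\eta$ from outside in the Hausdorff metric, or are eventually empty if $\R_\eta=\emptyset$.
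\end{theorem}
\begin{IEEEproof}
Let $\delta=\min\{1,\dist(\cdot,K_J)\}$. Mollify $\delta$ at scale $\rho$, multiply by $1-2\rho$, and subtract $4\rho$. The result has derivatives of order $j\le3$ bounded by $C\rho^{-2}$. By Jackson's theorem for simultaneous approximation \cite{bbl}, it and its gradient are approximated within $\rho$ on $\Omega$ by a polynomial $w'$ of degree polynomial in $q$. Then
\[
\delta-8\rho\le w'\le\delta-2\rho,\qquad|\nabla w'|\le1-\rho .
\]
Hence $1-w'\ge2\rho$ and $1+|\omega|^2-2\omega\cdot\nabla w'\ge\rho$.

Apply Lemma \ref{lift} to the family of Lemma \ref{opp}, and consider $\rho\tilde v$. On $K_J$ we have $\rho\tilde m-w'\ge\rho(\tilde m+2)$. Elsewhere in $\Omega$ we have $\Psi\ge\varepsilon$ and $\rho\tilde m-w'\ge\rho(\tilde m-q)$. So $\rho\tilde m-w'\ge\rho\Sigma/(3N)$ on $\Omega$. The same lower bound holds for $\mathcal L_a^G(\rho\tilde v)$ on $\{h+\eta\le\rho\}$. Lemma \ref{psatz} and Remark \ref{use}, with $\Lambda$ polynomial in $q$, show that $w'$ is feasible once $k_1\ge Cq^c$.

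By Lemma \ref{horizon}, $w'\ge\delta_{\eta-C_0\rho}-8\rho$. A near-optimal $w$ therefore satisfies $\int_\Omega(\delta_\eta-w)\le C\Theta_q(\eta)\le C$. The integrand is nonnegative by Proposition \ref{soundI}, and it is $2$-Lipschitz. If its maximum is $m_0$, its integral is at least $m_0\min\{m_0,1\}^n/C$. This proves \eqref{unif}.

By \eqref{theta}, $w\to\delta_\eta$ uniformly. Since $w\le0$ on $\R_\eta$, we obtain $\R_\eta\subseteq\K_\eta$. The remaining claims follow from Lemma \ref{dom} and \eqref{unif}.
\end{IEEEproof}

\subsection{The Second Program}
In the original game the ego player can spend the margin $\eta$ on returning to $\K_\eta$. This makes the second program feasible whenever $w$ is accurate enough.

\begin{lemma}\label{ego}
Let $\eta\in(0,1]$, $r=\eta/(16L)$, $q\ge C/\eta$ and $k_1\ge q$. Let $w$ have degree at most $k_1$ and satisfy $0\le\delta_\eta-w\le r$ on $\Omega$. Then Program II is feasible for $k_2\ge Ck_1^c$.
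\end{lemma}
\begin{IEEEproof}
We may assume that $\rho\le r/2$ and that the error in \eqref{adapt} is at most $\eta/4$. Write $\varrho=\dist(\cdot,\K_\eta)$, and put
\[
Y=\{x\in\Omega:\varrho\ge\rho/2\},\qquad Y_0=\{x\in Y:\varrho\le4r\}.
\]
For $z\in Y_0$, choose a nearest point $y\in\K_\eta$ and a move $a$ adapted to $(y,p)$, where $p=(z-y)/\varrho(z)$. Define
\[
\psi_z(x)=9r^2-|x-y|^2-|x-z|^2\ \le\ 9r^2-\varrho(x)^2-|x-z|^2 .
\]
Equality holds at $x=z$. For $F\in\mathcal A_a$ we have $p\cdot F(z,\omega)\le-\eta+\eta/4+4Lr=-\eta/2$. Thus $\nabla\psi_z(z)\cdot F(z,\omega)\ge\eta\rho/2$. By Lipschitz continuity, there is $\varepsilon=(\eta\rho)^2/C\le r^2/2$ such that
\begin{equation}\label{near}
\nabla\psi_z(x)\cdot F(x,\omega)\ge\varepsilon\quad\text{whenever }x\in\Omega,\ |x-z|^2\le2\varepsilon .
\end{equation}

Take the patches $\psi_z$ with $z$ in an $(\varepsilon/C)$-net of $Y_0$. Add the \emph{inner} patches $5r^2-|x-y|^2$, with $y$ in an $(\varepsilon/C)$-net of $\K_\eta$ and with arbitrary moves. If $\K_\eta=\emptyset$ there are no patches. The family has polynomial size, since $\eta\ge\rho$. For $C$ large enough:
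\begin{itemize}
\item on $Y_0$, $\Psi\ge9r^2-\varrho^2-\varepsilon$;
\item on $\{\varrho\le2r\}$, $\Psi\ge r^2-\varepsilon\ge\varepsilon$;
\item on $\{\varrho>4r\}$, every patch is at most $-7r^2\le-\varepsilon$.
\end{itemize}
Suppose a patch exceeds $\Psi-\varepsilon$ at $x\in Y$. The third bound gives $x\in Y_0$. The first bound then excludes the inner patches, which are at most $5r^2-\varrho^2$. It also forces $|x-z|^2<2\varepsilon$ for a patch $\psi_z$. By \eqref{near}, we have a patch family on $Y$.

Since $h\le-3\eta/4$ on $\{\varrho\le4r\}$, and by the assumption on $w$, the following inclusions hold within $\Omega$:
\[
\{w\ge\rho/2\}\subseteq Y,\qquad\{w\le2\rho\}\subseteq\{\varrho\le2r\},\qquad\{h\ge-\rho\}\subseteq\{\varrho>4r\}.
\]
For $s=\tilde v$, Lemma \ref{lift} shows that the left sides of \eqref{IIa}, \eqref{IIb} and \eqref{IIc} are at least $\Sigma/(3N)$ on these three enlarged constraint sets, respectively. Finally $|w|\le1$ on $\Omega$. So Lemma \ref{psatz} and Remark \ref{use} apply with some $\Lambda\ge2q$ polynomial in $k_1$.
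\end{IEEEproof}

\begin{theorem}\label{complete}
For each game satisfying the assumptions of Section \ref{form}, lower or upper, there are a constant $C$, an exponent $c=c(n,m,l)$, and measurable sets $\mathcal E_q\subseteq(0,1]$ with the following properties.
\begin{enumerate}
\item Let $\eta\in(0,1]\setminus\mathcal E_q$, $k_1\ge Cq^c$ and $k_2\ge Ck_1^c$. Then Program II is feasible for every near-optimal solution of Program I, and each of its outputs satisfies $\R_\eta\subseteq S\subseteq\R^*$.
\item Each $\eta\in(0,1]$ belongs to only finitely many $\mathcal E_q$.
\item For each $\eta_0\in(0,1]$, the set $\mathcal E_q\cap[\eta_0,1]$ has measure at most $C/(q\eta_0^{n+1})$.
\end{enumerate}
In particular, let $\epsilon\in(0,1)$ and draw $\eta$ uniformly from $[\eta_0/2,\eta_0]$. Two SDPs of degree and size polynomial in $1/(\epsilon\eta_0)$ then give, with probability at least $1-\epsilon$, an invariant set $S$ with $\R_{\eta_0}\subseteq S\subseteq\R^*$.
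\end{theorem}
\begin{IEEEproof}
Put $\mathcal E_q=\{\eta\in(0,1]:\Theta_q(\eta)>\eta^{n+1}/C_1\}$, with $C_1$ large. If $\eta\notin\mathcal E_q$, then $q\ge C_1/\eta$, and \eqref{unif} gives $0\le\delta_\eta-w\le\eta/(16L)$. Lemma \ref{ego} and Theorem \ref{sound} prove 1). Statements 2) and 3) follow from \eqref{theta} and Markov's inequality.

For the last claim take $q=\lceil C/(\epsilon\eta_0^{n+2})\rceil$ and the least $k_1,k_2$ allowed in 1). The number of constraints is polynomial in $q$. Each involves a bounded number of variables, so its Gram matrices have size polynomial in the degree.
\end{IEEEproof}

An unlucky margin can only make Program II infeasible. By Theorem \ref{sound}, it cannot produce a wrong answer.

\begin{corollary}\label{cor}
\begin{enumerate}
\item The union of all outputs is exactly $\R^\circ$.
\item Let $B$ be a strict barrier function: $B$ is $C^1$, the set $\{B\ge0\}$ is a compact subset of $\{h<0\}$, and $H(x,-\nabla B(x))<0$ where $B(x)=0$. Then $\{B\ge0\}$ is contained in an output.
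\item The programs give semialgebraic enclosures $S_j\subseteq\R^*\subseteq\R\subseteq O_j$ with $\operatorname{vol}(O_j\setminus S_j)\to\operatorname{vol}(\R\setminus\R^\circ)$. If the given game is replaced by its version with margin $\sigma$, this limit is zero for all but countably many $\sigma\in(0,1)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Statement 1) combines Theorems \ref{sound} and \ref{complete}. In 2), compactness shows that $\{B\ge0\}$ is an $\eta$-domain for some $\eta>0$. For 3), take outputs $S_j$ for margins $\eta_j\downarrow0$, and take $O_j$ from Theorem \ref{outer} with $\eta=0$. The $\eta$-domains of the game with margin $\sigma$ are the $(\sigma+\eta)$-domains of the original game. So the limit vanishes whenever the monotone function $\sigma\mapsto\operatorname{vol}\K_\sigma$ is continuous at $\sigma$.
\end{IEEEproof}

\section{Examples}\label{ex}
The first program tells the second where to impose its differential inequality. The following example shows that some information of this kind is needed, even when the ego player has no choice to make.

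\begin{example}
Consider
\begin{equation}\label{cubic}
\dot x=x^3-4x+d,\qquad d\in[-1,1],\qquad\X=[-2,2].
\end{equation}
The function $1-x^2$ is a strict barrier function. By Corollary \ref{cor}, after rescaling, the two programs produce an invariant set that contains $[-1,1]$.
\end{example}

A \emph{one-round rule} consists of an integer $M\ge1$, a convex set $\mathcal G\subseteq\mathbb R^M\times\mathbb R^M$, and arbitrary sets $\mathcal I,\mathcal O\subseteq\mathbb R^M$. For a scalar system $\dot x=f(x,d)$, a \emph{certificate for $x_0$} is a smooth map $\Phi:[-2,2]\to\mathbb R^M$ with
\[
\Phi(x_0)\in\mathcal I,\qquad\Phi(\pm2)\in\mathcal O,\qquad\big(\Phi(x),\Phi'(x)f(x,d)\big)\in\mathcal G\ \text{ for all }x\in[-2,2],\ d\in D.
\]
The rule is \emph{sound} if, for every scalar polynomial system, a certificate for $x_0$ implies that all trajectories from $x_0$ stay in $[-2,2]$. The convex barrier condition of \cite{pjp}, the exponential condition of \cite{kong} with any constant rate, and the vector condition of \cite{sogokon} with any constant essentially nonnegative matrix are sound rules of this form.

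\begin{theorem}\label{one}
No sound one-round rule admits a polynomial, or even real-analytic, certificate for the state $0$ of \eqref{cubic}.
\end{theorem}
\begin{IEEEproof}
Let $\Phi$ be such a certificate. On $I_0=[0,0.1]$ and $I_1=[1.95,2]$ we have $|x^3-4x|\le1/2$. Hence
\begin{equation}\label{hold}
(\Phi(x),\Phi'(x)\zeta)\in\mathcal G\quad\text{for }x\in I_0\cup I_1,\ |\zeta|\le1/2 .
\end{equation}
Let $W$ be the linear span of all values of $\Phi'$. By analyticity, a linear functional that annihilates $\Phi'$ on an interval annihilates $W$. So for $j=0,1$ there are points $x_{j1},\dots,x_{jM}\in I_j$ at which the values of $\Phi'$ span $W$. Put $y_j=\frac1M\sum_i\Phi(x_{ji})$, and note that $y_1-y_0\in W$. Averaging \eqref{hold} shows that $(y_j,\omega)\in\mathcal G$ for all small $\omega\in W$. By convexity, the same holds uniformly along the segment from $y_0$ to $y_1$.

We now build a smooth path $y:[0,T]\to\mathbb R^M$ with $(y,\dot y)\in\mathcal G$. It has three legs, each at rest near its ends.
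\begin{enumerate}
\item Move $M$ points slowly within $I_0$ from $0$ to the $x_{0i}$, and let $y$ be the mean of their images under $\Phi$.
\item Move $y$ slowly along the segment from $y_0$ to $y_1$.
\item Move $M$ points slowly within $I_1$ from the $x_{1i}$ to $2$, and again take the mean of their images.
\end{enumerate}
Then $y(0)=\Phi(0)\in\mathcal I$ and $y(T)=\Phi(2)\in\mathcal O$. Extend $y$ constantly to negative times, and put $\tilde\Phi(x)=y(T+\log(|x|/2))$, with $\tilde\Phi(0)=y(0)$. This map is smooth, and $x\tilde\Phi'(x)=\dot y$. So it is a certificate for the state $2e^{-T}$ of the system $\dot x=x$. The trajectory from that state leaves $[-2,2]$, which contradicts soundness.
\end{IEEEproof}

The theorem does not cover rules in which $\mathcal G$ depends on the state, or rules whose soundness rests on constants computed from the particular system. Program II is of the first kind, and Program I supplies the dependence on the state.

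\begin{example}
For $\dot x=0$ we have $\R^*=\X$, whereas $\R_\eta=\emptyset$ for every $\eta>0$. All outputs are empty. Thus the set $\R^\circ$ in Corollary \ref{cor} cannot in general be replaced by $\R^*$.
\end{example}

\section{Conclusion and Future Work}\label{con}
For polynomial games with compact safe and action sets, every robustly safe state has a certificate of exact, perpetual safety that is found by two semidefinite programs. For a fixed game and most margins, the degrees are polynomial in the inverse margin. State-independent convex barrier conditions lack this completeness already in dimension one.

These results concern existence and size. The exponents have not been optimized, the certificates built in the proofs can have exponentially large coefficients, and we have not tested the programs numerically. It remains to determine the best dependence of the degree on the margin, and whether the polynomial bound holds at every margin. Another question is how many rounds are needed for specifications that combine safety with recurrence.

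\end{document}
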